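# Learning correlated equilibria without randomization in non-concave games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stoltz and Lugosi showed that, in games with convex compact strategy sets and continuous payoffs, correlated equilibria can be learned by deterministic regret-minimizing strategies if each payoff is concave in the player's own strategy. It is determined here how far concavity can be weakened. A player has a deterministic strategy with no internal regret with respect to continuous departures if and only if every continuous map from his strategies to his beliefs sends some strategy to a belief to which it is a best reply. Otherwise every deterministic strategy can be forced into linear regret. For semialgebraic payoffs, this condition is decidable when the opponent has at most three actions. With four actions it is undecidable, even for quadratic payoffs on simplices. The condition is also not preserved under simultaneous play: there is a quadratic game of which three copies can be learned deterministically, while four cannot.

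## 1 Introduction

Aumann's correlated equilibrium [2] can be reached by players who know only their own payoffs. In a finite game it suffices that each of them keep his internal regret small, as shown by Foster and Vohra [12] and Hart and Mas-Colell [14]. In general the players must randomize to do so.

Stoltz and Lugosi [23] extended this result to continuous payoffs on convex compact strategy sets, in two versions. The randomized version needs no further assumption. The deterministic one requires each payoff to be concave in the player's own strategy, and they single this out as its only restrictive hypothesis.

The aim of this paper is to find out how far that hypothesis can be relaxed. For external regret the answer is simple: every mixed strategy must be weakly dominated by a pure one (see Kalnishkan and Vyugin [18] for finitely many outcomes). This property can be tested by an algorithm when the payoff is polynomial, and it is preserved when several games are played at once. One might expect a similar answer for internal regret.

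Our main result (Theorem 3) gives the exact condition for deterministic play to have no internal regret with respect to continuous departures. It turns out to have neither feature. For semialgebraic payoffs it is decidable against an opponent with three actions, but undecidable against one with four (Theorem 6). Hence no algorithmically testable generalization of concavity is both necessary and sufficient. Moreover, there is an explicit quadratic game of which exactly three simultaneous copies can be learned deterministically (Theorem 7). In fact, the subfamilies of a finite family of games that can be learned together may form any pattern closed under taking subsets (Theorem 8). In all our examples external regret can be minimized deterministically. As in [23], regret guarantees are required against all sequences of the opponents' moves. The negative results do not exclude schemes that work only when all players follow them.

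Hazan and Kale [15] related regret minimization to fixed points of the departure functions, for convex losses. Deterministic procedures based on fixed points were given for calibration by Kakade and Foster [17] and Foster and Hart [11], and for "second-guessing" experts by Chernov et al. [9]. In these three works the tests or experts react to a forecast or a loss vector, whereas a departure function reacts to the strategy itself. Cai et al. [7] treat non-concave games by randomizing or by restricting the departures. Undecidability [1] and topological obstructions [21] are known for particular dynamics and for continuous dynamics, respectively. Our lower bounds apply to all deterministic strategies, with no continuity or computability assumption.

The topological facts we use are not new. Our condition is a best-reply analog of Holsztyński's universal maps, whose products are known to behave badly (see [16]). Essential maps appear in game theory in Mertens' definition of stability [20]. The undecidability rests on a theorem of Čadek et al. [6], which Franek and Krčál [13] applied earlier to robust systems of equations. The contribution here is the equivalence that brings these facts to bear on regret, and the games that realize them.

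Section 2 contains the definitions and Section 3 the main statements. Theorem 3 is proved in Section 4, and the examples are constructed in Section 5. Section 6 shows that a small amount of randomization does not help, and Section 7 relates the condition to pure Nash equilibria. The algorithm for three actions is given in the Appendix.

## 2 Definition of pure learnability

### 2.1 Internal regret

We take the point of view of one player. Throughout, his strategy set $X$ is a nonempty convex compact subset of a normed space. The set $Y$ of the opponents' action profiles is a nonempty compact metric space, and the payoff $h:X\times Y\to\mathbb R$ is continuous. Let $M=\max h-\min h$.

The set $\mathcal P(Y)$ of probability measures on $Y$ carries the weak-$*$ topology, and its elements are called *beliefs*. We write $h(x,q)=\int h(x,y)\,\mathrm dq(y)$. A *best reply* to $q$ is a maximizer of $h(\cdot,q)$.

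A *departure* is a measurable map $\psi:X\to X$, and $\mathcal C(X)$ is the set of continuous departures. Put
$$\rho_\psi(x,y)=h(\psi(x),y)-h(x,y).$$
A distribution $\nu$ on $X\times Y$ satisfies the player's *incentive constraints* if
$$\int\rho_\psi\,\mathrm d\nu\leqslant0\quad\text{for all measurable }\psi. \tag{1}$$
A correlated equilibrium is a distribution that satisfies the incentive constraints of all players.

In the repeated game, a *deterministic strategy* chooses $x_t\in X$ as an arbitrary function of $y_1,\dots,y_{t-1}$. The cumulative regret and the empirical distribution of play are
$$R_n(\psi)=\sum_{t=1}^n\rho_\psi(x_t,y_t),\qquad \nu_n=\frac1n\sum_{t=1}^n\delta_{(x_t,y_t)}.$$

**Definition 1** *A deterministic strategy has* no regret *with respect to a class $\mathcal F$ of departures if, for every $\psi\in\mathcal F$,*
$$\limsup_{n\to\infty}\ \frac1n\sup_{y_1,\dots,y_n}R_n(\psi)\leqslant0 .$$
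*The payoff $h$ is* purely learnable *if some deterministic strategy has no regret with respect to $\mathcal C(X)$.*

In these terms, Stoltz and Lugosi prove that payoffs concave in $x$ are purely learnable. We use two auxiliary facts from [23] (Lemma 21 and Corollary 28 in the preprint of May 2005). First, $\mathcal C(X)$ is separable in the supremum norm. Second, for every probability measure on $X$, each measurable departure is an almost sure limit of continuous ones.

### 2.2 Concavelike payoffs and sums of games

The following notion is due to Fan [10].

**Definition 2** *The payoff $h$ is* concavelike *if, for all $z_1,\dots,z_m\in X$ and all convex weights $\lambda_i$, there is an $x\in X$ such that $h(x,y)\geqslant\sum_i\lambda_ih(z_i,y)$ for all $y$.*

By induction it suffices to check this for $m=2$. A payoff is concavelike exactly when some deterministic strategy has no external regret, that is, no regret with respect to constant departures (see Corollary 10).

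The *sum* of payoffs $h_i:X_i\times Y_i\to\mathbb R$ is the payoff
$$(h_1\oplus\dots\oplus h_r)(x,y)=\sum_{i=1}^rh_i(x_i,y_i)$$
on $\prod_iX_i\times\prod_iY_i$. It describes a player who takes part in $r$ unrelated games at once. His departure in one game may depend on his strategies in all of them. Sums of concave payoffs are concave, and sums of concavelike payoffs are concavelike.

## 3 Regret minimization without concavity

### 3.1 Main result

**Theorem 3 (Main result)** *Let $X$ be a convex compact subset of a normed space, $Y$ a compact metric space, and $h$ continuous. The following statements are equivalent.*

*(a) The payoff $h$ is purely learnable.*

*(b) Some deterministic strategy ensures, for every sequence $(y_t)$, that all cluster points of $(\nu_n)$ satisfy (1).*

*(c) For every continuous map $q:X\to\mathcal P(Y)$, there is an $x\in X$ that is a best reply to $q(x)$.*

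*If they hold, then for any $\psi_1,\dots,\psi_m\in\mathcal C(X)$ and any horizon $n$, some deterministic strategy guarantees*
$$\max_iR_n(\psi_i)\leqslant M\sqrt{(n\ln m)/2}. \tag{2}$$
*If they fail, there are $c>0$ and $\psi_1,\dots,\psi_m\in\mathcal C(X)$ such that, for every deterministic strategy, some sequence $(y_t)$ gives*
$$\max_iR_n(\psi_i)\geqslant cn\quad\text{for all }n. \tag{3}$$

Thus concavity may be replaced by (c) in the deterministic theorem of [23], and by nothing weaker.

**Corollary 4** *Consider an $N$-player game whose strategy sets are convex compact subsets of normed spaces and whose payoffs are continuous and satisfy (c). Each player has a deterministic strategy, depending only on his own payoff function, with no regret with respect to continuous departures. If all players follow such strategies, the empirical distribution of play converges to the set of correlated equilibria.*

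**Example 5** Condition (c) is stronger than concavelikeness, already on an interval. Let $X=Y=[-1,1]$ and
$$h(x,y)=x^2+2y(x^3-x).$$
The curve $(x^2,x^3-x)$ is the boundary of the convex set $\{(s,t):0\leqslant s\leqslant1,\ |t|\leqslant\sqrt s\,(1-s)\}$. A mixed strategy gives a point of this set, and increasing $s$ until the boundary is reached gives a pure strategy that dominates it. So $h$ is concavelike.

However, no $x$ is a best reply to $y=x$. If $|x|<1$, then $h(x,x)=2x^4-x^2<1=h(1,x)$. If $|x|=1$, then $h(-3x/4,x)=39/32>1=h(x,x)$. Thus (c) fails.

### 3.2 Three actions and four actions

Suppose that $Y$ is finite. Condition (c) is the same for $h$ and for its affine extension to $X\times\mathcal P(Y)$, so it does not matter whether the opponent plays pure or mixed actions. Call the payoff *semialgebraic* if $X\subset\mathbb R^d$ and the graphs of the functions $h(\cdot,y)$ are given by Boolean combinations of polynomial inequalities with rational coefficients. Concavity, quasi-concavity and concavelikeness of such payoffs are decidable, by the Tarski–Seidenberg theorem.

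**Theorem 6** *(i) There is an algorithm that decides whether a continuous semialgebraic payoff with $|Y|\leqslant3$ is purely learnable.*

*(ii) For $|Y|=4$ there is no such algorithm. This remains true for concavelike payoffs of the form*
$$h(x,j)=\sum_{i=1}^dU_{ij}\,x_i-\sum_{\{i,i'\}\in E}x_ix_{i'}, \tag{4}$$
*where $X$ is the probability simplex of $\mathbb R^d$, and the input consists of $d$, a matrix $U\in\{-1,0,3\}^{d\times4}$, and the edge set $E$ of a graph on $\{1,\dots,d\}$.*

The payoff (4) is the mixed extension of a matrix game, minus a quadratic cost that does not depend on the opponent.

### 3.3 Simultaneous games

Define $F:\mathbb C^2\to\mathbb C\times\mathbb R$ by
$$F(u,v)=\big(2u\bar v,\ |u|^2-|v|^2\big).$$
Viewed as a map from $\mathbb R^4$ to $\mathbb R^3$, it is quadratic and satisfies $|F(x)|=|x|^2$. Its restriction to the unit sphere is the Hopf map.

**Theorem 7** *Let $X$ and $Y$ be the unit balls of $\mathbb R^4$ and $\mathbb R^3$, and let $h(x,y)=\langle F(x),y\rangle$. The sum of $r$ copies of $h$ is concavelike for every $r\geqslant1$. It is purely learnable if and only if $r\leqslant3$.*

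The next result describes all the ways in which pure learnability can behave under sums.

**Theorem 8** *Let $\mathcal I$ be a family of nonempty subsets of $\{1,\dots,r\}$. There exist payoffs $h_1,\dots,h_r$ such that, for all nonempty $J$,*
$$\bigoplus_{i\in J}h_i\ \text{ is purely learnable}\iff J\in\mathcal I$$
*if and only if $\mathcal I$ is closed under taking nonempty subsets. In that case the $h_i$ can be chosen to be concavelike polynomials, with $X_i\subset\mathbb R^4$ and $Y_i\subset\mathbb R^2$.*

## 4 Deterministic regret-minimizing strategies

Theorem 3 is proved in two steps. We first reduce the repeated game to a one-shot condition on mixtures of departures, and then translate this condition into one on beliefs.

### 4.1 Blackwell's condition

Let $\mathcal F\subset\mathcal C(X)$ be nonempty. An *obstruction* for $\mathcal F$ is a finite convex combination $G=\sum_{i=1}^m\lambda_i\rho_{\psi_i}$, with $\psi_i\in\mathcal F$, such that
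$$\max_{y\in Y}G(x,y)>0\quad\text{for every }x\in X.$$
The positive half of the next result is the standard potential argument based on Blackwell's condition [4], as in Cesa-Bianchi and Lugosi [8] and, for countably many regrets, Lehrer [19].

**Proposition 9** *If $\mathcal F$ has no obstruction, then some deterministic strategy has no regret with respect to $\mathcal F$, and (2) can be achieved for any $\psi_1,\dots,\psi_m\in\mathcal F$. If $\mathcal F$ has an obstruction, then the lower bound (3) holds for the departures that appear in it.*

**Proof** Let $G$ be an obstruction. By continuity and compactness, $c=\min_x\max_yG(x,y)$ is positive. The move $x_t$ is determined by the past, so we may recursively choose $y_t$ with $G(x_t,y_t)\geqslant c$. Then $\max_iR_n(\psi_i)\geqslant\sum_{t\leqslant n}G(x_t,y_t)\geqslant cn$.

Assume now that there is no obstruction. Then, for any sequence $\psi_i\in\mathcal F$ and any summable weights $\lambda_i\geqslant0$, there is an $x$ such that
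$$\sum_i\lambda_i\rho_{\psi_i}(x,y)\leqslant0\quad\text{for all }y. \tag{5}$$
For finite sums this is the assumption. In general, take a cluster point of solutions for the partial sums, which converge uniformly.

Let $(\psi_i)_{i\geqslant1}$ be dense in $\mathcal F$. At round $t$, play a solution of (5) with $\lambda_i=2^{-i}R_{t-1}(\psi_i)_+$. Since $(a+b)_+^2\leqslant a_+^2+2a_+b+b^2$, the potential $\sum_i2^{-i}R_t(\psi_i)_+^2$ grows by at most $M^2$ per round. Hence $R_n(\psi_i)\leqslant M\sqrt{2^in}$ for all $i$ and $n$. As $h$ is uniformly continuous, every $\rho_\psi$ with $\psi\in\mathcal F$ is a uniform limit of functions $\rho_{\psi_i}$. So the strategy has no regret with respect to $\mathcal F$.

For $m\geqslant2$ given departures, use instead the weights $\lambda_i=\exp(\beta R_{t-1}(\psi_i))$. The numbers $\rho_{\psi_i}(x_t,y_t)$, $1\leqslant i\leqslant m$, lie in an interval of length $M$. By (5) and Hoeffding's lemma, $\ln\sum_i\exp(\beta R_t(\psi_i))$ grows by at most $\beta^2M^2/8$ per round. Thus $\max_iR_n(\psi_i)\leqslant(\ln m)/\beta+\beta nM^2/8$, and optimizing over $\beta>0$ gives (2). For $m=1$, (2) is immediate from (5). □

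**Corollary 10** *A deterministic strategy with no external regret exists if and only if $h$ is concavelike. If $h$ is quasi-concave in $x$, this is also equivalent to pure learnability.*

**Proof** Definition 2 says precisely that the constant departures have no obstruction, which gives the first claim. Let $h$ be concavelike and quasi-concave in $x$, and fix continuous departures $\psi_i$ and convex weights $\lambda_i$. The correspondence
$$x\mapsto\Big\{z\in X:\ h(z,y)\geqslant\sum_i\lambda_ih(\psi_i(x),y)\ \text{ for all }y\Big\}$$
has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem it has a fixed point, which solves (5). So $\mathcal C(X)$ has no obstruction. □

### 4.2 Departure functions and beliefs

From now on, obstructions are obstructions for $\mathcal C(X)$.

**Lemma 11** *Let $G$ be an obstruction. There are a finite set $Y_0\subset Y$ and a continuous map $q:X\to\mathcal P(Y_0)$ such that $G(x,y)>0$ whenever $y$ is in the support of $q(x)$. No $x$ is a best reply to a belief carried by the support of $q(x)$. In particular, (c) fails.*

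**Proof** The open sets $\{x:G(x,y)>0\}$, $y\in Y$, cover $X$. Take a finite subcover, indexed by $Y_0$, and a subordinate partition of unity $(\varphi_y)$. Put $q(x)=\sum_{y\in Y_0}\varphi_y(x)\delta_y$. If $q'$ is carried by the support of $q(x)$, then $\sum_i\lambda_ih(\psi_i(x),q')>h(x,q')$. So some $\psi_i(x)$ is a better reply to $q'$ than $x$. □

The converse needs more care. Better replies cannot in general be selected continuously, and without concavity an average of better replies may be a worse one. We therefore use many departures, arranged so that at each point only a few of them are in transit between two better replies. A device of this kind was used by Thomsen [24] to approximate Markov operators.

**Lemma 12** *If (c) fails, there is an obstruction.*

**Proof** Let $q$ be continuous and such that no $x$ is a best reply to $q(x)$. The open sets $\{x:h(z,q(x))>h(x,q(x))\}$, $z\in X$, cover $X$. Take a finite subcover, given by $z_1,\dots,z_J$, and a subordinate partition of unity $\varphi_1,\dots,\varphi_J$. By compactness there is an $\varepsilon>0$ such that
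$$\sum_j\varphi_j(x)h(z_j,q(x))\geqslant h(x,q(x))+\varepsilon\quad\text{for all }x. \tag{6}$$

Divide $[0,1]$ into consecutive intervals $I_1(x),\dots,I_J(x)$ of lengths $\varphi_1(x),\dots,\varphi_J(x)$. Fix an integer $m>JM/\varepsilon$. For $1\leqslant i\leqslant m$, define
$$w_{ij}(x)=m\cdot\operatorname{length}\Big(I_j(x)\cap\Big[\frac{i-1}m,\frac im\Big]\Big),\qquad\psi_i(x)=\sum_jw_{ij}(x)z_j .$$
The $w_{ij}$ are continuous and nonnegative, with $\sum_jw_{ij}=1$ and $\frac1m\sum_iw_{ij}=\varphi_j$. Since $X$ is convex, $\psi_i\in\mathcal C(X)$.

Fix $x$. For all but at most $J-1$ indices $i$, the interval $[(i-1)/m,i/m]$ lies in a single $I_j(x)$. For these indices,
$$h(\psi_i(x),q(x))=\sum_jw_{ij}(x)h(z_j,q(x)).$$
For the other indices the two sides differ by at most $M$. Averaging over $i$ and using (6), we see that $G=\frac1m\sum_i\rho_{\psi_i}$ satisfies
$$\max_yG(x,y)\geqslant\int G(x,\cdot)\,\mathrm dq(x)\geqslant\varepsilon-\frac{JM}m>0.\qquad\Box$$

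### 4.3 Proof of Theorem 3 and Corollary 4

By Lemmas 11 and 12, (c) holds if and only if there is no obstruction. Proposition 9 then gives the equivalence of (a) and (c), as well as (2) and (3).

Consider a strategy as in (a), and let $\nu$ be a cluster point of $(\nu_n)$. For continuous $\psi$ the function $\rho_\psi$ is continuous, so $\int\rho_\psi\,\mathrm d\nu\leqslant0$. A measurable departure is an almost sure limit of continuous ones, with respect to the first marginal of $\nu$. Dominated convergence gives (1). Thus every such strategy satisfies (b).

If (c) fails, there is an obstruction $G$. Against any deterministic strategy, the sequence in the proof of Proposition 9 gives $\int G\,\mathrm d\nu_n\geqslant c$ for all $n$. Cluster points exist because $\mathcal P(X\times Y)$ is compact, and each of them violates (1). So (b) fails.

In the setting of Corollary 4, every cluster point of the empirical distributions satisfies the incentive constraints of all players. These distributions lie in a compact metric space, so they converge to the set of correlated equilibria. □

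## 5 Construction of the examples

### 5.1 Reduction to an extension problem

The examples of this section all have the form
$$h(x,y)=\langle p(x),y\rangle-\gamma(x). \tag{7}$$
Here $Y$ and $B$ are convex compact neighborhoods of the origin in $\mathbb R^k$, and $p:X\to B$ and $\gamma:X\to[0,\infty)$ are continuous. We write
$$K=\gamma^{-1}(0),\qquad A=K\cap p^{-1}(\partial B),$$
and we assume that $p(K)=B$. A sum of such payoffs has the same form, with the product sets $Y$, $B$, $K$ and the product map $p$.

We use Borsuk's homotopy extension theorem [5]. It states that if two maps from a closed subset of a compact metric space into a compact polyhedron, or into an open subset of $\mathbb R^k$, are homotopic, and one of them extends to the whole space, then so does the other.

**Lemma 13** *The payoff (7) is concavelike. It is purely learnable if and only if $p|_A$ has no continuous extension $K\to\mathbb R^k\setminus\{0\}$.*

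By radial projection, one may equivalently consider extensions $K\to\partial B$.

**Proof** A mixture of strategies $z_i$ with weights $\lambda_i$ is dominated by any $x\in K$ with $p(x)=\sum_i\lambda_ip(z_i)$. So $h$ is concavelike.

A belief matters only through its barycenter, so (c) may be read as a statement about continuous maps $q:X\to Y$. Since $p(K)=B$, a point $x$ is a best reply to $y$ if and only if $x\in K$ and $p(x)$ maximizes $\langle\cdot,y\rangle$ over $B$.

Suppose that $g:K\to\mathbb R^k\setminus\{0\}$ extends $p|_A$. Extend $g$ to a map $X\to\mathbb R^k$ by Tietze's theorem, and put $q=-\varepsilon g$, with $\varepsilon>0$ so small that $q(X)\subset Y$. A point outside $K$ is never a best reply. If $x\in K\setminus A$, then $p(x)$ is interior to $B$ and cannot maximize the nonzero form $\langle\cdot,q(x)\rangle$. If $x\in A$, then $\langle p(x),q(x)\rangle=-\varepsilon|p(x)|^2<0$, whereas $0\in B$. Hence (c) fails.

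Conversely, suppose that (c) fails for $q$. Let $P(x)$ be the point of $B$ nearest to $p(x)+q(x)$. The map $P$ is continuous, and $P(x)=p(x)$ exactly when $p(x)$ maximizes $\langle\cdot,q(x)\rangle$ over $B$. So $p-P$ does not vanish on $K$. For $0\leqslant s<1$ the point $sP(x)$ is interior to $B$, so $p-sP$ does not vanish on $A$. Thus $p|_A$ is homotopic in $\mathbb R^k\setminus\{0\}$ to $(p-P)|_A$, which extends to $K$. By Borsuk's theorem, $p|_A$ extends too. □

### 5.2 Proof of Theorem 6(ii)

We rely on the case $k=2$ of [6, Theorem 1.1(a)].

**Theorem 14 (Čadek, Krčál, Matoušek, Vokřínek and Wagner)** *There is a fixed simplicial 2-sphere $\Sigma$ for which the following problem is undecidable. Given finite simplicial complexes $L_0\subset L$ with $\dim L=4$ and a simplicial map $f:L_0\to\Sigma$, decide whether $f$ extends to a continuous map $L\to\Sigma$.*

Let $T\subset\mathbb R^3$ be the tetrahedron with vertices
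$$v_1=(1,1,1),\quad v_2=(1,-1,-1),\quad v_3=(-1,1,-1),\quad v_4=(-1,-1,1).$$
The origin is interior to $T$, and $\langle v_i,v_j\rangle\in\{3,-1\}$. We first modify an instance $(L,L_0,f)$ in two computable steps that preserve the answer.

Write $\mathrm{sd}$ for barycentric subdivision. By simplicial approximation, fix once and for all an integer $s\geqslant1$ and a simplicial homotopy equivalence $g:\mathrm{sd}^s\Sigma\to\partial T$. Replace the instance by $(\mathrm{sd}^sL,\ \mathrm{sd}^sL_0,\ g\circ\mathrm{sd}^sf)$. As $\mathrm{sd}^sf$ is homotopic to $f$, Borsuk's theorem shows that extendability is unchanged. The target is now $\partial T$. Being barycentric subdivisions, the complexes have two further properties:

- A set of vertices spans a simplex of $L$ as soon as each pair in it spans an edge.
- A simplex of $L$ belongs to $L_0$ as soon as all its vertices do.

Next, for each of the four facets of $T$, add to $L$ a new disjoint 3-simplex. Put one of its 2-faces in $L_0$, and let $f$ map this face isomorphically onto the facet. The map $f$ extends over each new simplex, so the answer is unchanged. The two properties still hold.

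Number the vertices of $L$ from $1$ to $d$, and realize $L$ as a union of faces of the probability simplex $X\subset\mathbb R^d$. Let $a_i=f(i)$ if $i$ is a vertex of $L_0$, and $a_i=0$ otherwise. Let $E$ be the set of pairs of distinct vertices that are not edges of $L$. Consider (7) with $B=Y=T$ and
$$p(x)=\sum_ix_ia_i,\qquad\gamma(x)=\sum_{\{i,i'\}\in E}x_ix_{i'}.$$

By the first property, $K=L$. The four added simplices are mapped onto the cones from the origin over the facets, so $p(K)=T$. Let $x\in L$. If $x_i>0$ for some vertex $i$ outside $L_0$, then $p(x)\in(1-x_i)T$, which lies in the interior of $T$. Otherwise $x\in L_0$ by the second property, and $p(x)=f(x)\in\partial T$. Therefore $A=L_0$ and $p|_A=f$.

By Lemma 13, the payoff is concavelike, and it is purely learnable if and only if $f$ does not extend. It is the affine extension of the payoff (4) with $U_{ij}=\langle a_i,v_j\rangle\in\{-1,0,3\}$. An algorithm for (4) would therefore contradict Theorem 14. □

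**Remark 15** For semialgebraic payoffs, undecidability persists on the fixed strategy set $X=[0,1]^9$. The 4-dimensional complex $L$ embeds linearly in this cube, with its vertices at distinct rational points of the moment curve. Let $\gamma$ be the distance to $L$. Extend each coordinate $p_j$ of $p|_L$ by $x\mapsto\min_{z\in L}(p_j(z)+\Lambda|x-z|)$, where $\Lambda$ is an integer Lipschitz constant of $p|_L$, and project the result onto $T$. These maps are continuous and semialgebraic, and can be computed by quantifier elimination. Lemma 13 applies with the same $K$, $A$ and $p|_A$.

### 5.3 Proof of Theorem 7

Let $\eta_2\in\pi_3(S^2)$ be the class of the Hopf map, and let $\eta_n\in\pi_{n+1}(S^n)$ be its iterated suspension. We use the following classical facts (Toda [25, Chapters V and XIV]):
$$\eta_2\neq0,\qquad\eta_n\eta_{n+1}\neq0\ \text{ and }\ \eta_n\eta_{n+1}\eta_{n+2}\neq0\ \text{ for }n\geqslant5,\qquad\pi_{n+4}(S^n)=0\ \text{ for }n\geqslant6. \tag{8}$$

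The sum of $r$ copies of $h$ has the form (7) with $\gamma=0$, $B=Y^r$ and $p=F\times\dots\times F$. In particular it is concavelike. Here $K=X^r$ and, because $|F(x)|=|x|^2$, the set $A$ is the boundary of $X^r$. A map on this boundary extends to $X^r$ if and only if it is null-homotopic. The boundary is a deformation retract of $\mathbb R^{4r}\setminus\{0\}$. By Lemma 13, the sum is therefore purely learnable if and only if
$$p:\mathbb R^{4r}\setminus\{0\}\to\mathbb R^{3r}\setminus\{0\}$$
is not null-homotopic. For $r=1$ the class of $p$ is $\eta_2\neq0$.

Let $r\geqslant2$, and define
$$F_j:\mathbb R^{4+j}\setminus\{0\}\to\mathbb R^{3+j}\setminus\{0\},\qquad F_j(x,s)=(F(x),s).$$
A straight-line homotopy joins $F_j$ to $(x,s)\mapsto(F(x)/|x|,s)$, where the quotient is read as $0$ at $x=0$. On the unit sphere the latter map is the $j$-fold suspension of the Hopf map. Thus $F_j$ represents $\eta_{j+2}$.

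Applying $F$ to one block at a time expresses $p$ as the composition of $F_{4r-4},F_{4r-5},\dots,F_{3r-3}$, interleaved with permutations of coordinates. Each permutation is joined by a path of orthogonal maps to the identity or to the reflection of the last coordinate. This reflection commutes with $F_j$ for $j\geqslant1$. Hence, up to one reflection of the target, which does not affect null-homotopy, $p$ represents
$$\eta_{3r-1}\,\eta_{3r}\cdots\eta_{4r-2}.$$
For $r=2$ this is $\eta_5\eta_6$, and for $r=3$ it is $\eta_8\eta_9\eta_{10}$. Both are nonzero by (8). For $r\geqslant4$, the composition of the four leftmost factors lies in $\pi_{3r+3}(S^{3r-1})=0$, so $p$ is null-homotopic. □

**Remark 16** Even the sum of a purely learnable payoff and a linear one need not be purely learnable. Identify $\mathbb R^4$ with the quaternions and replace $F(x)$ by $p(x)=F(x^2)$. Squaring has degree 2 on $S^3$, so $p$ represents $2\eta_2$, which is nonzero in $\pi_3(S^2)=\mathbb Z$. The payoff $\langle p(x),y\rangle$ is thus purely learnable. Now add the mixed extension of matching pennies, $(s,t)\mapsto st$ on $[-1,1]^2$. The map $p\times\mathrm{id}$ represents $2\eta_3$, which is zero in $\pi_4(S^3)=\mathbb Z/2$. By Lemma 13 the sum is not purely learnable.

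### 5.4 Proof of Theorem 8

We recall the following theorem (see Spanier [22, Section 8.1]). Cohomology has integer coefficients.

**Theorem 17 (Hopf's extension theorem)** *Let $(K,A)$ be a finite CW pair with $\dim K\leqslant k$, where $k\geqslant2$, and let $\iota$ generate $H^{k-1}(S^{k-1})$. A map $f:A\to S^{k-1}$ extends to $K$ if and only if $\delta f^*\iota=0$ in $H^k(K,A)$, where $\delta$ is the connecting homomorphism.*

Let $D\subset\mathbb C$ be the closed unit disc. For an even integer $b\geqslant2$, define a polynomial payoff with $X=D\times D$ and $Y=D$ by
$$g_b\big((w,z),y\big)=\operatorname{Re}(z^2\bar y)-\big(1-|w|^2\big)-\big(|z|^b-\operatorname{Re}(z^b\bar w)\big).$$

**Proposition 18** *The payoff $g_{b_1}\oplus\dots\oplus g_{b_r}$ is concavelike. It is purely learnable if and only if $\gcd(b_1,\dots,b_r)$ does not divide $2^r$.*

**Proof** The two subtracted terms in $g_b$ are nonnegative. So $g_b$ has the form (7), with $B=D$, $p(w,z)=z^2$ and
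$$K_b=\{(\zeta^b,s\zeta):\ |\zeta|=1,\ 0\leqslant s\leqslant1\}.$$
Clearly $p(K_b)=D$. The set $A_b$ is the circle $s=1$, on which $p$ is the map $\zeta\mapsto\zeta^2$.

The space $K_b$ is the mapping cylinder of $\zeta\mapsto\zeta^b$. It is a 2-dimensional CW complex that deformation retracts onto the circle $s=0$, and $A_b$ winds $b$ times around that circle. Hence $H^2(K_b)=0$, and the restriction $H^1(K_b)\to H^1(A_b)$ is multiplication by $b$ on $\mathbb Z$. It follows that $H^2(K_b,A_b)=\mathbb Z/b$, generated by the image $e_b$ of a generator of $H^1(A_b)$. As $p|_{A_b}$ has degree 2, a suitable generator $u$ of $H^2(D,\partial D)$ satisfies $p^*u=2e_b$.

For the sum, $(K,A)$ is the product of the pairs $(K_{b_i},A_{b_i})$ and has dimension $2r$. Its cellular cochain complex is the tensor product of those of the factors. Top cohomology is a cokernel and the tensor product is right exact, so
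$$H^{2r}(K,A)=\bigotimes_i\mathbb Z/b_i=\mathbb Z/\gcd(b_1,\dots,b_r),$$
with generator $e=e_{b_1}\times\dots\times e_{b_r}$. The boundary of $D^r$ is a sphere of dimension $2r-1$. By naturality, the class in Theorem 17 is, up to sign,
$$(p\times\dots\times p)^*(u\times\dots\times u)=2^re.$$
It vanishes exactly when the greatest common divisor divides $2^r$. Lemma 13 concludes the proof. □

**Proof of Theorem 8** Suppose that $h\oplus h'$ satisfies (c). Applying this to the map $(x,x')\mapsto q(x)\otimes\delta_{y'}$, with $y'$ fixed, shows that $h$ satisfies (c). So the condition on $\mathcal I$ is necessary.

Conversely, let $\mathcal I$ be closed under taking nonempty subsets. Assign distinct odd primes $\ell_I$ to the sets $I\in\mathcal I$, and put
$$b_i=2\prod_{I\in\mathcal I,\ I\ni i}\ell_I,\qquad h_i=g_{b_i}.$$
For nonempty $J$, the greatest common divisor of $(b_i)_{i\in J}$ is $2\prod_{I\in\mathcal I,\,I\supseteq J}\ell_I$. It fails to divide $2^{|J|}$ if and only if some $I\in\mathcal I$ contains $J$, that is, if and only if $J\in\mathcal I$. Apply Proposition 18. □

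For instance, any number of copies of $g_6$ can be learned together, and so can any number of copies of $g_{10}$, but $g_6\oplus g_{10}$ is not purely learnable. Consequently there is no largest class of purely learnable payoffs that is closed under sums.

## 6 A note on the amount of randomization

By the randomized theorem of [23], every continuous payoff can be learned if the player may draw $x_t$ from a distribution $\mu_t$ that depends on the past. In calibration, randomizing within a small ball is enough (see [11, 17]). We show that this is not the case here. Define the *spread* of a distribution $\mu$ on $X$ by
$$\operatorname{sp}(\mu)=\min_{z\in X}\int\|x-z\|\,\mathrm d\mu(x).$$

**Proposition 19** *If $h$ is not purely learnable, there are $\psi_1,\dots,\psi_m\in\mathcal C(X)$ and $c,C>0$ with the following property. Against every randomized strategy, an opponent who knows $\mu_t$ but not the draw $x_t$ can ensure that, for all $n$,*
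$$\mathbb E\max_iR_n(\psi_i)\geqslant cn-C\sum_{t=1}^n\mathbb E\operatorname{sp}(\mu_t).$$

**Proof** Take an obstruction $G$ and the finite set $Y_0$ of Lemma 11. Let $2c=\min_x\max_{y\in Y_0}G(x,y)>0$. As $G$ is bounded and uniformly continuous, there is a $C$ such that $G(x,y)\geqslant G(z,y)-c-C\|x-z\|$ for all $x,z,y$. Choosing for $z$ a minimizer in the definition of the spread gives
$$\max_{y\in Y_0}\int G(x,y)\,\mathrm d\mu_t(x)\geqslant c-C\operatorname{sp}(\mu_t).$$
Let the opponent play a maximizer of the left-hand side, and take expectations in $\max_iR_n(\psi_i)\geqslant\sum_{t\leqslant n}G(x_t,y_t)$. □

For four copies of the game of Theorem 7, for example, sublinear regret can be obtained neither by adding noise of sufficiently small amplitude nor by randomizing in a vanishing fraction of the rounds.

## 7 A link with pure Nash equilibria

The opponent in the lower bound (3) need not be hostile. He can be a player with a concave payoff who minimizes his own internal regret. In this section, $Y$ is a convex compact subset of a Euclidean space and $h$ is affine in $y$, as in all the examples of Section 5. A *concave opponent* is a second player who chooses $y$ and whose payoff $h'$ is continuous on $X\times Y$ and concave in $y$.

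**Proposition 20** *Under these assumptions, $h$ is purely learnable if and only if the game $(h,h')$ has a pure Nash equilibrium for every concave opponent.*

*If $h$ is not purely learnable, there are a concave opponent and a neighborhood $V$ of the set of correlated equilibria with the following property. For every deterministic strategy of the first player, the second has a deterministic strategy with no regret with respect to continuous departures under which $\nu_n\notin V$ for all $n$.*

**Proof** Assume (c), and let $h'$ be given. For $\varepsilon>0$, the function $y\mapsto h'(x,y)-\varepsilon|y|^2$ has a unique maximizer $q_\varepsilon(x)$, which is continuous in $x$. By (c), some $x_\varepsilon$ is a best reply to $q_\varepsilon(x_\varepsilon)$. Any cluster point of $(x_\varepsilon,q_\varepsilon(x_\varepsilon))$ as $\varepsilon\to0$ is a pure Nash equilibrium.

If (c) fails, take an obstruction $G$, and let $\bar q(x)\in Y$ be the barycenter of the belief $q(x)$ of Lemma 11. Since $G$ is affine in $y$, we have $G(x,\bar q(x))\geqslant c$ for all $x$ and some $c>0$. Put $h'(x,y)=-|y-\bar q(x)|^2$. No $x$ is a best reply to $\bar q(x)$, so this game has no pure Nash equilibrium. By (1), the open set $V=\{\nu:\int G\,\mathrm d\nu<c\}$ contains all its correlated equilibria.

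Fix a deterministic strategy of the first player. The second player predicts the move $\hat x_t$ that this strategy prescribes, and plays $\bar q(\hat x_t)$. If a prediction ever turns out to be wrong, he switches to a deterministic no-regret strategy, which exists because $h'$ is concave in $y$. He plays best replies until the first wrong prediction, so he has no regret against any sequence of moves. Against the given strategy all predictions are right, and $\int G\,\mathrm d\nu_n\geqslant c$ for all $n$. □

## Appendix

### Proof of Theorem 6(i)

Duplicating actions if necessary, assume that $|Y|=3$. Let $\Delta$ be the triangle of beliefs. For nonempty $J\subset Y$, let $\Delta_J$ be the face of beliefs carried by $J$, and let $K_J$ be the set of strategies that are best replies to some belief in $\Delta_J$. Each $K_J$ is compact and semialgebraic, and can be computed by quantifier elimination. Put $K=K_Y$, and for $x\in K$ let
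$$W(x)=\bigcup\{\Delta_J:\ x\notin K_J\}.$$
This is a possibly empty subcomplex of $\partial\Delta$.

*Step 1: reduction to maps into a circle.* We claim that $h$ is not purely learnable if and only if there is a continuous map $q:K\to\partial\Delta$ such that
$$q(x)\in W(x)\quad\text{for all }x\in K. \tag{9}$$
If $h$ is not purely learnable, the map of Lemma 11 satisfies (9), because $x\notin K_J$ when $J$ is the support of $q(x)$. Conversely, a map satisfying (9) extends to a map $X\to\Delta$ by Tietze's theorem. No $x\in K$ is a best reply to $q(x)$, by (9), and points outside $K$ are never best replies. So (c) fails.

*Step 2: triangulation.* A triangulation of a compact semialgebraic set in which finitely many given closed semialgebraic subsets are subcomplexes can be computed (see Basu, Pollack and Roy [3, Section 5.7]). Triangulate $K$ so that all the $K_J$ are subcomplexes. Then $W(x)$ takes a constant, computable value $W_\sigma$ on the relative interior of each simplex $\sigma$. Moreover, $W_\tau\subset W_\sigma$ whenever $\tau$ is a face of $\sigma$. Hence (9) is equivalent to $q(\sigma)\subset W_\sigma$ for all closed simplices $\sigma$.

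*Step 3: reduction to integers.* Identify $\partial\Delta$ with $\mathbb R/3\mathbb Z$, with the vertices at the integers. We claim that such a map $q$ exists if and only if there are numbers $a(v)\in\{0,1,2\}$ for the vertices, and integers $\ell(v,w)=-\ell(w,v)$ for the oriented edges, such that:

1. $a(v)\in W_v$ for every vertex $v$;
2. for every oriented edge, $a(v)+\ell(v,w)\equiv a(w)\pmod3$, and the real segment between $a(v)$ and $a(v)+\ell(v,w)$ projects into $W_{vw}$;
3. $\ell(u,v)+\ell(v,w)+\ell(w,u)=0$ for every triangle $uvw$.

Given $q$, let $a(v)$ be the integer part of the representative of $q(v)$ in $[0,3)$. On each simplex, $q$ lifts to a real-valued map $\tilde q$, unique up to a multiple of 3. Put $\ell(v,w)=\lfloor\tilde q(w)\rfloor-\lfloor\tilde q(v)\rfloor$. Condition 3 and the congruences are clear. The preimage of $W_\sigma$ in $\mathbb R$ is a union of integers and closed unit intervals between consecutive integers. If such a set contains $[s,t]$, it contains $[\lfloor s\rfloor,\lfloor t\rfloor]$. This gives the rest of conditions 1 and 2.

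Conversely, given $a$ and $\ell$, set $\ell(v,v)=0$ and define $q$ on a simplex $\sigma$ with vertices $v_0,\dots,v_j$ by
$$q\Big(\sum_is_iv_i\Big)=a(v_0)+\sum_is_i\,\ell(v_0,v_i)\pmod3 .$$
By condition 3 and the congruences, this does not depend on the choice of $v_0$. So the definitions agree on common faces. Let $v$ and $w$ be vertices of $\sigma$ at which $\ell(v_0,\cdot)$ is smallest and largest. Then $q(\sigma)$ is the image of the edge $vw$, or of the vertex $v$ if $v=w$. By conditions 1 and 2, it lies in $W_\sigma$.

*Step 4: the algorithm.* There are finitely many choices of $a$. On an edge with $W_{vw}\neq\partial\Delta$, condition 2 forces $|\ell(v,w)|\leqslant2$, which again leaves finitely many choices. Once these choices are made, the remaining requirements are linear equations and congruences modulo 3 in the other integers $\ell(v,w)$. Solvability of such a system is decidable, for instance by the Smith normal form. The payoff is purely learnable if and only if none of these finitely many systems has a solution. □
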